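# How many alters must an ego recruit? Minimax estimation of direct and indirect effects in observational egocentric-network studies

Claude

*Autonomous unpublished manuscript*

## Abstract

An egocentric-network study recruits a set of egos and some of the neighbors (alters) of each. When the study is observational, neighbors who were not recruited may also be treated, so exposure is only partly observed. We determine how accurately direct and indirect effects can then be estimated. We assume bounded outcomes, unconfoundedness and overlap within finitely many covariate strata, and that each of $n$ randomly sampled egos has $d$ neighbors, of whom $k$ are recruited at random. We use no model for the network or for the dependence between treatments.

When exposure means having at least one treated neighbor, we give a closed-form expression for the minimax mean squared error. It is correct within one logarithmic factor for all $n,k,d$, and within a constant factor when $(k+1)/(d+1)\le r_0<1/2$. For $k<d$, uniformly consistent estimation is possible exactly when $k^2/d\to\infty$ and $(k/d)\log n\to\infty$. When exposure means having at least $t$ treated neighbors, with $t\to\infty$, $t\le d/2$ and $k/d$ bounded away from one, there is a sharp transition where an explicit effective number of alters crosses $2\sqrt{t(d-t)}$.

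## 1 Introduction

Under interference, the outcome of a unit depends on the treatments of its neighbors. Most methods for estimating causal effects in this setting require the treatments of all these neighbors (Aronow and Samii, 2017; Forastiere et al., 2021). Field studies can seldom collect them. A cheaper design samples egos, asks each to list its contacts, and follows up only a few. Choosing these few at random is an established way to reduce the burden on respondents (McCarty et al., 2007).

Weinstein and Nevo (2026) studied egocentric-network randomized trials. They showed that unobserved edges bias the usual estimators, and corrected the bias using postulated probabilities for those edges. Their analysis relies on the fact that only recruited egos can be treated. They left open the observational case, in which an ego may be exposed through a neighbor whom the study never sees.

This case looks unpromising. Suppose an ego has $d$ neighbors, exactly one of whom is treated. A sample of $k$ alters misses that neighbor with probability $1-k/d$. Since treatments may cluster in arbitrary ways, there is also no model from which to impute the missing ones.

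In this paper, we show that a vanishing fraction of each neighborhood can nevertheless suffice, and we find the best attainable accuracy. Throughout, degrees are reported, alters are recruited at random, outcomes are bounded, and unconfoundedness and overlap hold given the ego's covariates. The minimax results are for a common degree $d$, a common number of alters $k$, and finitely many strata.

Theorem 1 concerns the exposure mapping of Weinstein and Nevo, which indicates whether any neighbor is treated. It determines the minimax risk for every $(n,k,d)$ within a logarithmic factor. If the recruited fraction is at most a constant below one half, the risk is, up to constant factors,
$$
\frac{1}{1+J^2/d}\binom{2d}{d+J}\Big/\binom{2d}{d},
$$
where $J=J(n,k,d)\le k$ is an explicit *effective number of alters*. Theorem 2 shows that the same number governs exposure to at least $t$ treated neighbors. For large $t\le d/2$ and $k/d$ bounded away from one, estimation becomes possible as $J$ crosses $2\sqrt{t(d-t)}$. We also extend Theorem 1 to studies in which a fraction of the egos violate the recruitment protocol.

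Three lines of earlier work are relevant. The first studies spillovers in incompletely measured networks. It uses parametric models (Chandrasekhar and Lewis, 2011; Marray, 2024), or randomized treatments together with bounded degrees and two measurements of the network (Zhang, 2020). Recent minimax theory under interference concerns designed experiments (Kandiros et al., 2026; Karwa and Airoldi, 2026).

The second is polynomial approximation of Boolean functions. The orders $\sqrt d$ and $\sqrt{t(d-t)}$ are the approximate degrees of the OR and threshold functions (Linial and Nisan, 1990; Paturi, 1992; Nisan and Szegedy, 1994). Bogdanov et al. (2019) bound the approximation error for OR from below by a binomial tail, which corresponds to our lower bound at $n=\infty$. Closest to our problem, Huang and Viola (2019) find the trade-off between degree, coefficient size and error, up to constant factors in the exponent. Their result points to the two conditions in Corollary 1(a), but it determines the error only up to a power. Theorem 1 determines the error itself, and Theorem 2 identifies the constant in the threshold.

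The third is lossy population recovery, in which coordinates are revealed independently with a fixed probability $r$. The risk there is $n^{-\min\{1,r/(1-r)\}}$ up to logarithmic factors (Polyanskiy et al., 2017; Polyanskiy and Wu, 2019; see also De et al., 2017). From this work we take the strategy of pairing a linear estimator with a dual two-point lower bound. In that model the target is always identified. With a cap on the number of alters it is not, and our results cover the whole passage from sampling error to non-identification, including $k/d\to0$.

Section 2 describes the design and the estimands. Section 3 constructs bias-corrected estimators. Section 4 states the minimax results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Observational egocentric-network studies

### 2.1 Setup and recruitment process

Let $\boldsymbol A$ be the adjacency matrix of the population network. Unit $i$ has covariates $X_i$, a treatment $Z_i\in\{0,1\}$ not controlled by the researchers, and an outcome $Y_i\in[0,1]$. Its degree is $D_i=\sum_jA_{ij}$, and its number of treated neighbors is $S_i=\sum_jA_{ij}Z_j$. Recruitment has two stages.

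1. Draw $n$ egos independently from the target population, and record $(X_i,Z_i,Y_i,D_i)$.
2. Independently for each draw, recruit $K_i\le D_i$ neighbors as alters, and record the number $\widetilde S_i$ of them who are treated.

The observations $O_i=(X_i,Z_i,Y_i,D_i,K_i,\widetilde S_i)$ are independent and identically distributed because of the sampling, however treatments spread through the network. We drop the subscript for a generic ego.

**Assumption 1 (Random recruitment).** Given $(X,Z,Y,S,D,K)$, the alters are a simple random sample of $K$ of the $D$ neighbors.

Thus the number of alters may depend on anything, but their identities are random. For $K=k$ and $D=d$, recruitment is described by the matrix
$$
H(s,y)=\Pr(\widetilde S=y\mid S=s)=\binom sy\binom{d-s}{k-y}\Big/\binom dk,\qquad 0\le s\le d,\quad 0\le y\le k .
$$

### 2.2 Potential outcomes and causal estimands

Except in Section 4.2, the exposure is $F=\mathbb I\{S\ge1\}$.

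**Assumption 2 (Exposure mapping and consistency).** There are potential outcomes $Y(z,f)\in[0,1]$, for $z,f\in\{0,1\}$, with $Y=Y(Z,F)$.

**Assumption 3 (Unconfoundedness and overlap).** For all $z,f$, the variable $Y(z,f)$ is independent of $(Z,F)$ given $X$. Moreover, $e_{zf}(X)=\Pr(Z=z,F=f\mid X)\ge\eta$, where $0<\eta\le1/8$ is a constant.

Let $\mu_{zf}(x)=\mathbb E[Y\mid X=x,Z=z,F=f]$. Then $\mu(z,f)=\mathbb E\,Y(z,f)=\mathbb E\,\mu_{zf}(X)$. The indirect and direct effects are
$$
IE=\mu(0,1)-\mu(0,0),\qquad DE=\mu(1,0)-\mu(0,0).
$$
They are population versions of the estimands of Weinstein and Nevo (2026). Our upper bounds use Assumption 2 and unconfoundedness only to give $\mathbb E\,\mu_{zf}(X)$ a causal meaning. Without them, the bounds apply to the adjusted contrasts that a complete network census would produce.

### 2.3 Naive estimation and bias from non-recruited neighbors

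The naive analysis replaces $F$ by $\mathbb I\{\widetilde S\ge1\}$. Suppose that $S$ is uniform on $\{0,1\}$ and independent of $Z$, and that $Y(z,f)=f$. Then $IE=1$, while the naive difference in means converges to $1/(2-k/d)$. The naive analysis therefore needs almost every neighbor to be recruited.

## 3 Bias-corrected estimation

### 3.1 Indirect and direct effects

We replace $\mathbb I\{F=0\}$ by a signed weight $g(\widetilde S)$. Its conditional mean given $S=s$ is $(Hg)(s)$, which should be close to $\delta_0(s)=\mathbb I\{s=0\}$. With $\|\cdot\|$ denoting the Euclidean norm, let
$$
g_{k,d}=\arg\min_{g\in\mathbb R^{k+1}}\Big\{\|Hg-\delta_0\|^2+\frac1n\|g\|^2\Big\}.\tag{1}
$$
The minimum has a closed form. Define
$$
w^m_j=\frac{(2j+1)\,(m!)^2}{(m-j)!\,(m+j+1)!}\quad(0\le j\le m),\qquad w_j^m=0\quad (j>m).
$$
By Lemma 1 below, the minimum in (1) is
$$
U=U(n,k,d)=\sum_{j=0}^d\frac{w_j^d}{1+n\lambda_j},\qquad \lambda_j=\frac{w_j^k}{w_j^d}.\tag{2}
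$$

Set $G_i(0)=g_{K_i,D_i}(\widetilde S_i)$ and $G_i(1)=1-G_i(0)$. For discrete $X$, let $\widehat\mu_{zf}(x)$ be the ratio
$$
\frac{\sum_i\mathbb I\{X_i=x,Z_i=z\}\,G_i(f)\,Y_i}{\sum_i\mathbb I\{X_i=x,Z_i=z\}\,G_i(f)}\tag{3}
$$
truncated to $[0,1]$, or zero if the denominator vanishes. Let $\widehat\mu(z,f)=n^{-1}\sum_i\widehat\mu_{zf}(X_i)$, and let $\widehat{IE}$ and $\widehat{DE}$ be the corresponding contrasts.

**Proposition 1.** Suppose Assumptions 1–3 hold and $X$ takes at most $M$ values. For $\theta\in\{IE,DE\}$ and an absolute constant $C$,
$$
\mathbb E(\widehat\theta-\theta)^2\le CM\eta^{-2}\,\mathbb E\,U(n,K,D).
$$

### 3.2 Outcome-model augmented estimators

For general covariates, the weights can be inserted into an augmented inverse probability weighted estimator (Robins et al., 1994). Let $\widetilde\mu(x)\in[0,1]$ and $\widetilde e(x)\ge\eta$ be working models for $\mu_{zf}$ and $e_{zf}$, fitted on independent data. Define
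$$
\widehat\mu^{aug}(z,f)=\frac1n\sum_{i=1}^n\Big[\widetilde\mu(X_i)+\frac{\mathbb I\{Z_i=z\}G_i(f)}{\widetilde e(X_i)}\{Y_i-\widetilde\mu(X_i)\}\Big].
$$

**Proposition 2.** Under Assumptions 1–3, and conditionally on the working models, the root mean squared error of $\widehat\mu^{aug}(z,f)$ is at most
$$
\eta^{-1}\Big(\|\widetilde e-e_{zf}\|_{L^2}\|\widetilde\mu-\mu_{zf}\|_{L^2}+C\sqrt{\mathbb E\,U(n,K,D)}\Big).
$$

## 4 The number of alters needed

### 4.1 Exposure to at least one treated neighbor

Fix $M$ and $\eta$. Let $\mathcal P_{k,d}$ contain all distributions that satisfy Assumptions 1–3 with $K=k$, $D=d$ and at most $M$ covariate values. For $\theta=IE$ or $\theta=DE$, the minimax risk is
$$
R=R(n,k,d)=\inf_{\widehat\theta}\sup_{P\in\mathcal P_{k,d}}\mathbb E_P\{\widehat\theta-\theta(P)\}^2 ,
$$
where the infimum is over all functions of $O_1,\dots,O_n$. Define the recruited fraction and the effective number of alters by
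$$
r=\frac{k+1}{d+1},\qquad J=\max\{j\le k:\ n\lambda_j\ge1\}.
$$
The number $J$ increases with $n$ and eventually equals $k$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M$ and $\eta$, and on $r_0$ or $\varepsilon$ where these appear.

**Theorem 1.** The following statements hold for both $IE$ and $DE$.

(i) For all $n\ge1$ and $1\le k\le d$,
$$
\frac{U}{\log(e/U)}\ \lesssim\ R\ \lesssim\ U .
$$

(ii) If $r\le r_0<1/2$, then for all $n\ge1$,
$$
R\ \asymp\ \frac{U}{\log(e/U)}\ \asymp\ \frac{1}{1+J^2/d}\binom{2d}{d+J}\Big/\binom{2d}{d}.
$$

The estimator (3) attains the upper bound in (i). It attains (ii) when used with the explicit weights $g^*$ of Appendix A.4. The lower bounds hold even without covariates and with potential outcomes independent of $(Z,S)$.

To describe identification, let $\omega(k,d)$ be the supremum of $|\theta(P)-\theta(P')|$ over pairs in $\mathcal P_{k,d}$ that give the same law to $O$.

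**Corollary 1.**

(a) Along any sequence with $1\le k<d$, we have $R\to0$ if and only if
$$
k^2/d\to\infty\qquad\text{and}\qquad(k/d)\log n\to\infty .
$$

(b) If $r\le r_0<1/2$, then $\omega^2\asymp(1+k^2/d)^{-1}\binom{2d}{d+k}/\binom{2d}{d}$. If also $\sqrt d\le k\le d^{3/4}$, then
$$
\omega\asymp\frac{\sqrt d}{k}\,e^{-k^2/(2d)}.
$$

(c) If $r\le r_0<1/2$, $\log n=o(k)$ and $(k/d)\log n\to\infty$, then $R=n^{-(1+o(1))k/(d-k)}$.

The two conditions in (a) have different roles. With $k=O(\sqrt d)$ alters, no number of egos yields consistency. With more alters the identified set shrinks rapidly, but the required number of egos is exponential in $d/k$.

For a numerical example, take $d=20$ and $k=10$. The conditional mean of the naive indicator is wrong by $0.5$ at $S=1$. As $n\to\infty$, that of the weight (1) is wrong by at most $\sqrt{U(\infty,10,20)}<0.045$, at every value of $S$.

### 4.2 Exposure to several treated neighbors

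Some behaviors change only after reinforcement by several peers. Let $R_t$ be the minimax risk when $F=\mathbb I\{S\ge t\}$ in Assumptions 2 and 3.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Consider a sequence of $(n,k,d,t)$ with $t\to\infty$, $t\le d/2$ and $r\le1-\varepsilon$, and put $J_*=2\sqrt{t(d-t)}$. For both $IE$ and $DE$:

(i) if $J\ge(1+\varepsilon)J_*$, then $R_t\to0$;

(ii) if $J\le(1-\varepsilon)J_*$, then $\liminf R_t>0$.

Suppose that exposure requires a fixed fraction $p\le 1/2$ of the neighbors to be treated, and that $n$ is unlimited. The boundary is then the circle
$$
r^2+(1-2p)^2=1 .
$$
For large $d$, a threshold of 10% requires recruiting 60% of the neighbors, and a threshold of 20% requires 80%. No fixed fraction below one suffices for a majority threshold. When instead $t=o(k^2/d)$, the transition occurs at $\log n\sim4t(d-k)/k$; see Appendix A.5.

Part (ii) is a statement under Assumption 3, which is the usual unconfoundedness condition for an exposure mapping (Forastiere et al., 2021). Unlike the lower bound in Theorem 1, it is not claimed under the stronger condition that potential outcomes are independent of the count $S$.

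### 4.3 Sensitivity analysis for non-random recruitment

Return to $F=\mathbb I\{S\ge1\}$. Some egos may choose their own alters, and some treatments may be misreported. If this affects at most a fraction $\rho\in(0,1]$ of the egos, the law of $O$ moves by at most $\rho$ in total variation. Let $R^{\rho}$ be the minimax risk for $\theta(P)$ when the observations, still with $K=k$ and $D=d$, are drawn from any law within that distance of their law under $P$.

**Proposition 3.** Theorem 1 holds for $R^\rho$, with $n$ replaced by $\min\{n,\rho^{-2}\}$ in $U$ and $J$.

Up to the factors in Theorem 1, the violation is equivalent to capping the study at $\rho^{-2}$ egos. A sensitivity analysis therefore consists of recomputing the weights over a grid of values of $\rho$.

## 5 Discussion

Treated neighbors outside the sample do not rule out estimation of direct and indirect effects. Random recruitment and reported degrees can replace both a model for the network and postulated edge probabilities. The cost depends strongly on the exposure mapping. Exposure to one treated neighbor can be studied with little more than $\sqrt d$ alters, given enough egos, whereas exposure to a majority requires nearly all of them.

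Several limitations remain. Assumption 3 conditions on observed covariates of the ego, so it excludes confounding by characteristics of non-recruited neighbors. Theorem 1 leaves a logarithmic gap when the recruited fraction approaches or exceeds one half. Its constants have not been optimized, so it describes rates and is not a sample size calculator. Finally, the results are worst-case, and a correct model for the joint distribution of treatments could reduce the number of alters needed.

## Appendix A: Proofs and technical details

### A.1 Diagonalizing the recruitment process

Let $\varphi_0^m,\dots,\varphi_m^m$ be the orthonormal polynomials for counting measure on $\{0,\dots,m\}$, with $\varphi^m_j(0)>0$. Put $B(s)=(s+1)(m-s)$ and
$$
(\mathcal L_mu)(s)=B(s)\{u(s)-u(s+1)\}+B(s-1)\{u(s)-u(s-1)\}.
$$
The functions $Q_j=\varphi^m_j/\varphi^m_j(0)$ are the Hahn polynomials with both parameters zero. We use three classical identities (Koekoek et al., 2010, Section 9.5), valid on $\{0,\dots,m\}$:
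$$
\varphi_j^m(0)^2=w_j^m,\qquad \mathcal L_m\varphi_j^m=j(j+1)\varphi_j^m,\qquad sQ_j=\alpha_j(Q_j-Q_{j+1})+\beta_j(Q_j-Q_{j-1}).
$$
Here
$$
\alpha_j=\frac{(j+1)(m-j)}{2(2j+1)},\qquad\beta_j=\frac{j(m+j+1)}{2(2j+1)},\qquad\alpha_j+\beta_j=\frac m2 .
$$
Polynomial diagonalizations of sampling kernels such as the following are well known (Diaconis et al., 2008; Lee and Kennedy, 2026).

**Lemma 1.** For $j\le k$, $H\varphi_j^k=\sqrt{\lambda_j}\,\varphi_j^d$. The minimum in (1) equals (2).

*Proof.* The factorial moments of the hypergeometric law show that $H$ does not increase the degree of a polynomial. Neither does $H^\top$, because Vandermonde's identity gives
$$
\sum_s\binom sy\binom{d-s}{k-y}(s+1)\cdots(s+j)=(y+1)\cdots(y+j)\binom{d+j+1}{k+j+1}.
$$
Hence $\langle H\varphi_j^k,\varphi_i^d\rangle=0$ for $i\ne j$. The constant follows from $(Hg)(0)=g(0)$. Since $\delta_0=\sum_j(w_j^d)^{1/2}\varphi_j^d$, problem (1) separates into scalar problems with minima $w_j^d/(1+n\lambda_j)$. ∎

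For a sequence $h$, define $\Phi_m[h]=\sum_{j\le m}h_j(w_j^m)^{1/2}\varphi_j^m$. Then $\langle\Phi_m[h],Q_j\rangle=h_j$, so the entries of $\Phi_m[h]$ sum to $h_0$. Also,
$$
\Phi_m[h](0)=\sum_jw_j^mh_j,\qquad\|\Phi_m[h]\|^2=\sum_jw_j^mh_j^2,\qquad H^\top\Phi_d[h]=\Phi_k[h],\tag{A.1}
$$
$$
s\,\Phi_m[h]=\Phi_m[\mathcal A_mh],\qquad(\mathcal A_mh)_j=\alpha_j(h_j-h_{j+1})+\beta_j(h_j-h_{j-1}).\tag{A.2}
$$

We next record some elementary estimates. Write
$$
x_j=\frac{j(j+1)}{d+1},\qquad \ell_j=\frac{2j+1}{d+1},\qquad q_j^m=\sum_{i=1}^j2\operatorname{artanh}\frac{i}{m+1},\qquad\tau_j=\sum_{i\ge j}w_i^d .
$$
Direct calculation gives
$$
w_j^d=\ell_je^{-q_j^d},\qquad\tau_j=\binom{2d}{d+j}\Big/\binom{2d}d=\frac{d+j+1}{d+1}e^{-q_j^d},\qquad\tau_{j+1}=\frac{d-j}{d+1}e^{-q_j^d},\tag{A.3}
$$
and $\lambda_j=r^{-1}\exp(q_j^d-q_j^k)$ for $j\le k$.

We have $u\le\operatorname{artanh}u\le u/(1-u^2)$ and $q_m^m=\log\binom{2m+1}m\le m\log4$. Using the latter when $j>(m+1)/2$, we obtain, for $j\le m$,
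$$
\frac{j(j+1)}{m+1}\le q_j^m\le\frac{j(j+1)}{m+1}\min\Big\{6,\ \Big(1-\frac{j^2}{(m+1)^2}\Big)^{-1}\Big\}.\tag{A.4}
$$
Convexity gives $\operatorname{artanh}(u/r)\ge r^{-1}\operatorname{artanh}u$. Therefore, for $i\le j$,
$$
q_j^d-q_i^d\ge x_j-x_i,\qquad\lambda_j\le\lambda_i\exp\{-(r^{-1}-1)(q_j^d-q_i^d)\}.\tag{A.5}
$$
In particular, $\lambda_j$ is nonincreasing and $\lambda_0\ge1$. By (A.4), $\lambda_j\ge e^{-6x_j/r}$ for $j\le k$. Finally, $x_{j+1}-x_j\le2$ and $\ell_j=(x_{j+1}-x_{j-1})/2$, so
$$
\sum_{j:\,x_j\in I}\ell_j\le3\quad\text{for every interval }I\text{ of length one.}\tag{A.6}
$$

### A.2 Proofs of Propositions 1 and 2

We prove a bound for any threshold $t\ge1$ and any weights. Let $\iota(s)=\mathbb I\{s<t\}$, so that $\iota=\delta_0$ when $t=1$. Define
$$
\mathcal E(g)=\|Hg-\iota\|_\infty^2+\|g\|_\infty^2/n .
$$
Evaluating at $s=0$ shows that $\mathcal E(g)\ge1/(n+1)$.

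**Lemma 2.** The estimator (3) with weights $g$, which may depend on $(K,D)$, has mean squared error at most $CM\eta^{-2}\,\mathbb E\,\mathcal E(g)$.

*Proof.* Fix $(z,f)$. Put $Y^{(1)}=Y$, $Y^{(0)}=1-Y$, and
$$
N_{xv}=\mathbb E\big[\mathbb I\{X=x,Z=z,F=f\}Y^{(v)}\big],\qquad\widehat N_{xv}=\frac1n\sum_i\mathbb I\{X_i=x,Z_i=z\}G_i(f)Y_i^{(v)} .
$$
By Assumption 1, the absolute biases of the $\widehat N_{xv}$ sum to at most $\mathbb E\|Hg-\iota\|_\infty$. Their variances sum to at most $\mathbb E\,G(f)^2/n$. Hence $\epsilon_x=\max_v|\widehat N_{xv}-N_{xv}|$ satisfies $\mathbb E\sum_x\epsilon_x^2\le C\,\mathbb E\,\mathcal E(g)$.

For $a\in[0,1]$, let $\zeta(a)=(1-a)N_{x1}-aN_{x0}$, and define $\widehat\zeta$ likewise. Then $\zeta(a)=\Pr(X=x)e_{zf}(x)\{\mu_{zf}(x)-a\}$ and $|\widehat\zeta-\zeta|\le\epsilon_x$. Since $\widehat\mu_{zf}(x)$ minimizes $|\widehat\zeta|$ on $[0,1]$,
$$
\eta\Pr(X=x)\,|\widehat\mu_{zf}(x)-\mu_{zf}(x)|\le2\epsilon_x .
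$$
Sum over $x$ and apply the Cauchy–Schwarz inequality. Replacing the stratum probabilities by sample frequencies adds an error with mean square at most $M/n$. ∎

By Lemma 1, $\mathcal E(g_{k,d})\le U$. This proves Proposition 1 and the upper bound in Theorem 1(i).

For Proposition 2, replacing $G(f)$ by $\mathbb I\{F=f\}$ changes the mean of the estimator by at most $\eta^{-1}\mathbb E\sqrt U$. After this replacement, the bias is $\mathbb E[(e_{zf}/\widetilde e-1)(\mu_{zf}-\widetilde\mu)]$. Each summand of the original estimator is bounded by $(2+\|g\|_\infty)/\eta$, so its variance is at most $C\eta^{-2}\mathbb E\,U$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 The lower bound in Theorem 1

We use Le Cam's two-point bound in the following form. If two models have effects that differ by $\delta$, and the $\chi^2$ divergence between their laws of $O$ is at most $1/n$, then $R\gtrsim\delta^2$. Indeed, the divergence between the $n$-fold products is at most $e-1$, so their total variation distance is below $2/3$.

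**Lemma 3.** For each $L\ge1$ there is a probability vector $\nu$ on $\{0,\dots,d\}$ with
$$
(H^\top\nu)(y)\ge\frac1{4L(1+y/L)^2},\qquad0\le y\le k .
$$

*Proof.* Let $a=L/(k+2)$. Draw $p$ from the convex density $\psi(p)=a(1+a)/(a+p)^2$ on $[0,1]$, and let $\nu$ be the law of $S\sim\mathrm{Bin}(d,p)$. Given $p$, we have $\widetilde S\sim\mathrm{Bin}(k,p)$. Thus $(k+1)(H^\top\nu)(y)$ is the mean of $\psi$ under $\mathrm{Beta}(y+1,k-y+1)$. Jensen's inequality gives
$$
(H^\top\nu)(y)\ge\frac1{k+1}\,\psi\Big(\frac{y+1}{k+2}\Big)\ge\frac L{(L+y+1)^2}.\qquad∎
$$

**Lemma 4.** Let $L=\log(e/U)$. There is $\Delta\in\mathbb R^{d+1}$ with $\sum_s\Delta(s)=0$ and $\Delta(0)\gtrsim U$ such that
$$
\sum_s(1+s/L)^2\Delta(s)^2+n\sum_y(1+y/L)^2(H^\top\Delta)(y)^2\lesssim U .\tag{A.7}
$$

*Proof.* Let $h_j=1/(1+n\lambda_j)$ and $h_{-1}=0$. This sequence is nondecreasing, and
$$
U=\sum_jw_j^dh_j=\sum_i(h_i-h_{i-1})\tau_i,\qquad(w_j^d+nw_j^k)h_j^2=w_j^dh_j.\tag{A.8}
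$$
We take $\Delta=\Phi_d[h']$ with $h'_0=0$ and $0\le h'\le h$. By (A.1) and (A.8), any such $\Delta$ sums to zero and satisfies $\|\Delta\|^2+n\|H^\top\Delta\|^2\le U$. Let $C_0$ be a large absolute constant.

*Case $d\le C_0L$.* Set $h'_j=h_j$ for $j\ge1$. Since $h_0\le U$ and $w_0^d\le1/2$, we have $\Delta(0)\ge U/2$. The weights in (A.7) are bounded, so (A.7) holds.

*Case $d>C_0L$.* Fix a smooth function $\psi$ with values in $[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Set
$$
\Psi(x)=\sum_i(h_i-h_{i-1})\psi(x-x_i),\qquad h'_j=\Psi(x_j).
$$
For $x\le x_j+2$, only indices $i<j$ contribute. Hence $h_0'=0$ and $h_j'\le h_j$, and $|\Psi'|+|\Psi''|\lesssim h_j$ on $[x_{j-1},x_{j+1}]$.

For $m\in\{k,d\}$ and $j\le m$, the formulas for $\alpha_j$ and $\beta_j$ give
$$
(\mathcal A_mx)_j=x_j-\frac m{d+1},\qquad\alpha_j(x_{j+1}-x_j)^2+\beta_j(x_j-x_{j-1})^2\le2(1+x_j).
$$
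Taylor's theorem then yields $|(\mathcal A_mh')_j|\lesssim(1+x_j)h_j$. By (A.1), (A.2) and (A.8),
$$
\|s\Delta\|^2+n\|yH^\top\Delta\|^2\lesssim\sum_j(1+x_j)^2w_j^dh_j\le(1+2L)^2U+\sum_{x_j>2L}(1+x_j)^2\ell_je^{-x_j}.
$$
By (A.6), the last sum is $O(e^{-L})=O(U)$. This proves (A.7).

It remains to bound $\Delta(0)$. For $i\le d/2$, let $i'$ be the first index with $x_{i'}\ge x_i+3$. Since $d$ is large, $i'\le3d/4$. Also $x_{i'}\le x_i+5$. For $l<i'$,
$$
\log\frac{\tau_l}{\tau_{l+1}}\le\frac{2l+1}{d-l}\le4(x_{l+1}-x_l),
$$
so $\tau_{i'}\ge e^{-20}\tau_i$. Consequently,
$$
\Delta(0)\ge\sum_{i\le d/2}(h_i-h_{i-1})\tau_{i'}\ge e^{-20}\big(U-\tau_{\lfloor d/2\rfloor+1}\big).
$$
Finally, $\tau_{\lfloor d/2\rfloor+1}\le e^{-(d-1)/4}\le U/2$ when $C_0$ is large. ∎

Take $\Delta$ and $\nu$ from these lemmas, with the same $L$. By (A.7) and the Cauchy–Schwarz inequality,
$$
\|\Delta\|_1^2\lesssim LU,\qquad T:=\sum_y\frac{(H^\top\Delta)(y)^2}{(H^\top\nu)(y)}\lesssim\frac{LU}n .
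$$
Choose $\gamma\asymp(LU)^{-1/2}$ with $\gamma\|\Delta\|_1\le1$ and $\gamma^2T\le1/n$. Write $\delta_s$ for the unit mass at $s$. Then
$$
\pi_\pm=\tfrac14\big(\delta_0+\delta_d+\nu+|\Delta|/\|\Delta\|_1\pm\gamma\Delta\big)
$$
are probability vectors with $1/4\le\pi_\pm(0)\le3/4$.

Under $P_\pm$, let $X$ be constant. Draw independently
$$
Z\sim\mathrm{Bernoulli}(1/2),\qquad S\sim\pi_\pm,\qquad Y(0,0)\sim\mathrm{Bernoulli}\big(1/\{8\pi_\pm(0)\}\big),
$$
and set the other potential outcomes to zero. Both models belong to $\mathcal P_{k,d}$, and $IE=DE=-1/\{8\pi_\pm(0)\}$. The effects in the two models therefore differ by at least $\gamma\Delta(0)/16\gtrsim\sqrt{U/L}$.

In both models, the event $Y=1$ has probability $1/16$ and forces $Z=\widetilde S=0$. Each remaining cell $\{Z=z,Y=0,\widetilde S=y\}$ has probability at least $(H^\top\nu)(y)/8$. Its probabilities under the two models differ by $\gamma(H^\top\Delta)(y)/4$. Thus $\chi^2\le\gamma^2T\le1/n$, and $R\gtrsim U/L$. ∎

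### A.4 Proof of Theorem 1(ii)

The Euclidean norm in (1) overstates the supremum norm in $\mathcal E(g)$. We remove this loss in two steps. First, we bound sums of adjacent entries of an approximate eigenvector of $\mathcal L_m$. Second, we modify the weights so that only such sums and a small residual appear. The first step starts from a discrete form of Sonin's energy method (Szegő, 1975, Section 7.31).

**Lemma 5.** Let $0<\Lambda\le m(m+1)$ and $u\in\mathbb R^{m+1}$. Put $\xi=(\Lambda-\mathcal L_m)u$ and $\Omega=m\|u\|^2+\|u\|\|\xi\|$. Then
$$
\max_{0\le s<m}|u(s)+u(s+1)|^2\lesssim\Omega/\Lambda .
$$

*Proof.* The left side is at most $2\|u\|^2$. We may therefore assume that $\Lambda\ge8m$ and $\|\xi\|\le\Lambda\|u\|$, which gives $\|\xi\|^2\le\Lambda\Omega$. Extend $u$ by zero, and write $p(s)=u(s+1)+u(s)$ and $\partial u(s)=u(s+1)-u(s)$. Define
$$
W(s)=\Lambda u(s)u(s+1)+B(s)\,\partial u(s)^2=\tfrac\Lambda4p(s)^2+\big(B(s)-\tfrac\Lambda4\big)\partial u(s)^2 .
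$$
Then $W(-1)=0$. Since $B(s)-B(s-1)=m-2s$,
$$
W(s)-W(s-1)=\xi(s)\{u(s+1)-u(s-1)\}-(m-2s)\,\partial u(s)\,\partial u(s-1).
$$
Summing gives $|W|\le4\Omega$. Hence $p(s)^2\le16\Omega/\Lambda$ wherever $B(s)\ge\Lambda/4$.

These points form a nonempty interval, because $B$ is concave with maximum at least $m(m+2)/4$. Let $s_1$ be its left endpoint. By reflection symmetry, it suffices to treat $s<s_1$. Note that $B(s)\le\Lambda/4+m\le\Lambda/2$ for $s\le s_1$.

Put $v(s)=(-1)^su(s)$ and $\Gamma(s)=B(s)\{v(s+1)-v(s)\}$. Then $|\Gamma|=B|p|$, $\Gamma(-1)=0$ and $\Gamma(s_1)^2\le4\Lambda\Omega$. The definition of $\xi$ becomes
$$
\Gamma(s)-\Gamma(s-1)=\kappa(s)v(s)-(-1)^s\xi(s),\qquad\kappa(s)=\Lambda-2B(s)-2B(s-1).\tag{A.9}
$$
On $\{0,\dots,s_1\}$ we have $\kappa\ge-2m$. The right side of the first equation is therefore $\kappa_+(s)v(s)+f(s)$, where $|f|\le|\xi|+2m|u|$. By the Cauchy–Schwarz inequality,
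$$
\Theta:=\sum_{s=0}^{s_1}|f(s)|\{|\Gamma(s)|+|\Gamma(s-1)|\}\le4\Lambda\Omega .
$$

Fix $s<s_1$ with $\Gamma(s)\neq0$. Changing the sign of $u$ if needed, assume $\Gamma(s)>0$, so that $v(s)<v(s+1)$.

- If $v(s+1)\ge0$, move right until $\Gamma$ is nonpositive or $s_1$ is reached. At each step $v(i)\ge0$, so $\Gamma(i)\ge\Gamma(i-1)-|f(i)|$. Hence $\Gamma(i-1)^2-\Gamma(i)_+^2\le2\Gamma(i-1)|f(i)|$. Summing gives $\Gamma(s)^2\le\Gamma(s_1)^2+2\Theta$.
- If $v(s+1)<0$, move left until $\Gamma$ is nonpositive, which happens at $-1$ at the latest. At each step $v(i)<0$, so $\Gamma(i-1)\ge\Gamma(i)-|f(i)|$. The same summation gives $\Gamma(s)^2\le2\Theta$.

Thus $\Gamma^2\lesssim\Lambda\Omega$ on $\{-1,\dots,s_1\}$. This proves the claim when $B(s)\ge\Lambda/8$. If $B(s)<\Lambda/8$, then $B(s+1)<\Lambda/4$, so $\kappa(s)$ and $\kappa(s+1)$ are at least $\Lambda/4$. Equation (A.9) then gives $u(s)^2+u(s+1)^2\lesssim\Omega/\Lambda$. ∎

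Define $(\mathcal N_mu)(s)=(m-s)\{u(s+1)-u(s)\}$. This operator generates the process in which untreated neighbors independently become treated at rate one. That process commutes with random recruitment. Hence
$$
\mathcal N_dH=H\mathcal N_k,\qquad\text{and directly}\qquad\mathcal N_d\delta_0=-d\,\delta_0.\tag{A.10}
$$
Let $P_m(z)=(z-1)(z+2m)+\Lambda$. Then
$$
P_m(\mathcal N_m)u=\mathcal Ku+\xi,\qquad\mathcal K=(\mathcal N_m-1)(\mathcal N_m+2m)+\mathcal L_m .
$$
The two terms of $\mathcal K$ multiply the sequence $(-1)^s$ by $-4s(m-s)-2m$ and $4s(m-s)+2m$, respectively. So $\mathcal K$ annihilates this sequence. Row $s$ of $\mathcal K$ has entries $O(m^2)$, supported on columns $s-1,\dots,s+2$. For such a column $i$, the difference $u(i)-(-1)^{i-s}u(s)$ is a signed sum of at most two of the adjacent sums in Lemma 5. Therefore
$$
\|P_m(\mathcal N_m)u\|_\infty^2\lesssim m^4\,\Omega/\Lambda+\|\xi\|^2 .\tag{A.11}
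$$

Now assume $r\le r_0<1/2$. Put $a=x_J$, $\Lambda=J(J+1)=a(d+1)$ and $V=e^{-q_J^d}$. Write $\delta_0=b+Hg$, where
$$
b=\sum_{j>J}(w_j^d)^{1/2}\varphi_j^d,\qquad g=\sum_{j\le J}(w_j^d/\lambda_j)^{1/2}\varphi_j^k .
$$
By (A.3), (A.5) and $n\lambda_J\ge1$,
$$
w_j^d\le V\ell_je^{-(x_j-a)}\quad(j>J),\qquad\frac{w_j^d}{n\lambda_j}\le V\ell_je^{-(1/r_0-2)(a-x_j)}\quad(j\le J).
$$
The eigenvalues of $\Lambda-\mathcal L_m$ are $(d+1)(a-x_j)$. By (A.6), both pairs $(u,m)=(b,d)$ and $(u,m)=(g/\sqrt n,k)$ therefore satisfy
$$
\|u\|^2\lesssim V,\qquad\|(\Lambda-\mathcal L_m)u\|^2\lesssim d^2V .\tag{A.12}
$$

If $a\le1$, take $g^*=g$, for which $\mathcal E(g^*)\lesssim V$. Otherwise let $P=P_kP_d$ and
$$
g^*=P(\mathcal N_k)g\,/\,P(-d).
$$
We have
$$
P_k(-d)=(d+1)(d-2k)+\Lambda\gtrsim d^2,\qquad-P_d(-d)=d(d+1)-\Lambda\gtrsim d^2,
$$
so $|P(-d)|\gtrsim d^4$. By (A.10), $\delta_0-Hg^*=P(\mathcal N_d)b/P(-d)$.

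By (A.11), (A.12) and $a\le d$, both pairs satisfy $\|P_m(\mathcal N_m)u\|_\infty^2\lesssim d^4V/a$. The remaining factor of $P(\mathcal N_m)$ has operator norm $O(d^2)$ for the supremum norm. In either case, then,
$$
\mathcal E(g^*)\lesssim V/(1+a),
$$
and Lemma 2 gives $R\lesssim V/(1+a)$.

It remains to compare the expressions in the theorem. By (A.12), $U\le\|b\|^2+\|g\|^2/n\lesssim V$. By the definition of $J$ and (A.3), $U\ge\tau_{J+1}/2\ge V/4$. Thus $U\asymp V\asymp\tau_J$. By (A.4), $\log(e/U)\asymp1+a\asymp1+J^2/d$. The lower bound of Section A.3 completes the proof. ∎

### A.5 Proofs of Corollary 1 and Proposition 3

*Corollary 1(a).* By Theorem 1, $R\to0$ if and only if $U\to0$. Monotonicity of $\lambda_j$ gives
$$
\frac{\tau_j}{1+n\lambda_j}\le U\le\tau_{j+1}+\frac1{n\lambda_j}.
$$
Suppose both conditions hold. Fix $A>0$, and take the first $j$ with $x_j\ge A$. Eventually $j\le k$, and
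$$
U\le e^{-A}+e^{6(A+2)/r}/n=e^{-A}+o(1).
$$
Since $A$ is arbitrary, $U\to0$.

Conversely, suppose $U\to0$. The bounds $U\ge\tau_{k+1}\ge e^{-6x_{k+1}}$ and $U\ge1/(n+1)$ give $k^2/d\to\infty$ and $n\to\infty$. If $r\log n\le A$ along a subsequence, then $r\to0$ along it. The first $j$ with $x_j\ge2A+2$ then satisfies $n\lambda_j\le1$ eventually, by (A.5). Hence $U\ge e^{-6(2A+4)}/2$, a contradiction.

*Corollary 1(b).* For every $n$ we have $\omega^2\le4R$, and $J=k$ for large $n$. This gives the upper bound. For the lower bound, repeat Section A.3 with $h_j=\mathbb I\{j>k\}$ and $U=\tau_{k+1}\asymp\tau_k$. Now $H^\top\Delta=0$, so the two observed laws coincide. For $k\le d^{3/4}$, (A.4) gives $q_k^d=k^2/d+O(1)$.

*Corollary 1(c).* If $j=o(k)$ and $r$ is bounded away from one, (A.4) gives
$$
\log(1/\lambda_j)=(1+o(1))(r^{-1}-1)x_j-\log(1/r).
$$
Under the stated conditions, this implies $J=o(k)$ and $x_J\sim r(1-r)^{-1}\log n\to\infty$. Theorem 1(ii) gives $\log(1/R)\sim x_J$. The same display, applied where $x_j\sim4t$, gives the critical sample size stated after Theorem 2. ∎

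*Proposition 3.* Let $n'=\min\{n,\rho^{-2}\}$. The constructions of $g_{k,d}$, $g^*$ and $P_\pm$ apply to any real $n'\ge1$. In Lemma 2, the perturbation adds at most $2\rho(1+\|g\|_\infty)$ to the total bias. The lemma therefore holds with $n'$ in place of $n$, which gives the upper bounds.

For the lower bound, only the case $n'=\rho^{-2}$ is new. The observed laws under $P_\pm$ then have $\chi^2\le\rho^2$, so their total variation distance is at most $\rho$. One data distribution is thus compatible with both models. ∎

### A.6 Proof of Theorem 2

Write $\mathcal L=\mathcal L_d$, and note that $2td\le J_*^2\le4td$. The number $J_*$ is the degree at which $t$ leaves the oscillatory region of the polynomials $\varphi_j^d$. This boundary is familiar from the theory of their zeros (Rakhmanov, 1996), although we do not need that theory here.

**Part (i).** Let $J'=\lfloor(1+\varepsilon/2)J_*\rfloor$ and
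$$
g=\sum_{j\le J'}\lambda_j^{-1/2}\langle\iota,\varphi_j^d\rangle\varphi_j^k .
$$
We have $\|\iota\|^2=t$ and $x_J-x_{J'}\ge\varepsilon t$. By (A.5),
$$
\|g\|^2/n\le t\lambda_J/\lambda_{J'}\le te^{-\varepsilon^2t}\to0 .
$$

If $u$ is supported on $\{0,\dots,l\}$, then $\mathcal Lu$ is supported on $\{0,\dots,l+1\}$ and $\|\mathcal Lu\|\le4\max_{s\le l}B(s)\|u\|$. For $s+1\le(1+\varepsilon/2)t$, concavity gives $4B(s)\le(1+\varepsilon/2)(1+o(1))J_*^2$. Take $p=\lfloor\varepsilon t/2\rfloor$. Since $\iota-Hg$ is the projection of $\iota$ onto the degrees above $J'$,
$$
\|\iota-Hg\|\le\frac{\|\mathcal L^p\iota\|}{\{(1+\varepsilon/2)J_*\}^{2p}}\le\sqrt t\,\Big(\frac{1+o(1)}{1+\varepsilon/2}\Big)^p\to0 .
$$
Lemma 2 now gives $R_t\to0$.

**Part (ii).** Fix an even, smooth, compactly supported function $\Psi\ge0$ that vanishes on $[0,1-\varepsilon/2]$ and has $\Psi(1)>0$. Define
$$
\mathcal M=\mathcal L^{1/2}/J_*,\qquad v=\delta_{t-1}-\delta_t,\qquad\Delta=\Psi(\mathcal M)v .
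$$
The entries of $\Delta$ sum to zero because $\Psi(0)=0$.

*Step 1: $\langle\iota,\Delta\rangle$ is bounded away from zero.* Since $\mathcal L\iota=B(t-1)v$,
$$
\langle\iota,\Delta\rangle=\frac{B(t-1)}{J_*^2}\langle v,\mathcal M^{-2}\Psi(\mathcal M)v\rangle ,
$$
where $x^{-2}\Psi(x)$ is taken to be zero at the origin. For each fixed $i$, $B(t+i)/J_*^2\to1/4$. Hence each moment $\langle v,\mathcal M^{2p}v\rangle$ converges to its value for the operator on $\mathbb Z$ with constant coefficients $1/4$. By Fourier transformation, that value is
$$
\frac1{2\pi}\int_0^{2\pi}4\sin^{2p+2}(\vartheta/2)\,d\vartheta .
$$
The limiting spectral measure has compact support, so the spectral measures converge weakly. It follows that
$$
\langle\iota,\Delta\rangle\to\frac1{2\pi}\int_0^{2\pi}\Psi(\sin(\vartheta/2))\,d\vartheta>0 .
$$

*Step 2: $\Delta$ is localized near $t$.* We use the conjugation method of Combes and Thomas (1973). Let $\mathcal D$ be the symmetric matrix on the vertices and edges of the path $\{0,\dots,d\}$ with off-diagonal blocks $\nabla$ and $\nabla^\top$, where
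$$
(\nabla f)(s)=B(s)^{1/2}\{f(s+1)-f(s)\}.
$$
On the vertices, $\mathcal D^2=\mathcal L$. Since $\Psi$ is even,
$$
\Delta=\int\widehat\Psi(\sigma)\,e^{\mathrm i\sigma\mathcal D/J_*}v\,d\sigma ,
$$
where the Fourier transform $\widehat\Psi$ decays faster than every power.

Let $u(s)=t-s$ for $s\le t$, and $u(s)=2\sqrt t(\sqrt s-\sqrt t)$ for $s\ge t$. Give the edge $\{s,s+1\}$ the value $u(s)$. Then
$$
|u(s+1)-u(s)|\le1,\qquad B(s)^{1/2}|u(s+1)-u(s)|\le\sqrt{2td}\le J_* .
$$
The matrix $e^u\mathcal De^{-u}-\mathcal D$ has at most one nonzero entry in each row and column, so its norm is at most $2J_*$. Grönwall's inequality gives $\|e^ue^{\mathrm i\sigma\mathcal D/J_*}e^{-u}\|\le e^{2|\sigma|}$. Therefore
$$
|(e^{\mathrm i\sigma\mathcal D/J_*}v)(s)|\lesssim\min\{1,e^{2|\sigma|-u(s)}\}.
$$
Split the integral at $|\sigma|=u(s)/4$, and use $u(s)\ge\frac23|s-t|^{1/2}$. For every $p$ we obtain
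$$
|\Delta(s)|\le C_{p,\varepsilon}(1+|s-t|)^{-p}.\tag{A.13}
$$
In particular, $\|\Delta\|_1\lesssim1$.

*Step 3: two models.* Let $\nu$ be as in Lemma 3, with $L$ chosen below, and put
$$
\pi=\tfrac14\big(\delta_0+\delta_d+\nu+|\Delta|/\|\Delta\|_1\big).
$$
Let $X$ be constant, and draw $Z\sim\mathrm{Bernoulli}(1/2)$ and $S\sim\pi$ independently. Let $Y$ be binary, with $Y=0$ if $Z=1$ and
$$
\Pr(Y=1\mid Z=0,S=s)=\tfrac12\pm\gamma\Delta(s)/\pi(s).
$$
For a small constant $\gamma$, these probabilities lie in $[1/4,3/4]$. Set $Y(Z,F)=Y$. Draw each other potential outcome $Y(z,f)$ independently from the law of $Y$ given $Z=z$ and $F=f$.

Assumptions 1–3 hold in both models. The means $\mu(0,0)$ and $\mu(0,1)$ move in opposite directions, so each of $IE$ and $DE$ differs between the models by at least $2\gamma\langle\iota,\Delta\rangle$. The observed laws satisfy
$$
\chi^2\le16\gamma^2\sum_y\frac{(H^\top\Delta)(y)^2}{(H^\top\pi)(y)} .\tag{A.14}
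$$

*Step 4: the sum in (A.14) is $O(1/n)$.* Let $J_1=\lfloor(1-\varepsilon)J_*\rfloor+1>J$ and $J_2=\lceil(1-\varepsilon/2)J_*\rceil$. The vector $\Delta$ involves only degrees $j\ge J_2$. If $J_2>k$, then $H^\top\Delta=0$ and any $L$ will do.

Otherwise, eventually $J_1<J_2\le k$ and $n\lambda_{J_1}<1$. We have $r^{-1}-1\ge\varepsilon/r$, $x_{J_2}-x_{J_1}\gtrsim t$ and $x_{J_1}\lesssim t$. By (A.4) and (A.5), there are constants $c,C>0$ such that
$$
\|H^\top\Delta\|^2\le\lambda_{J_2}\|\Delta\|^2\lesssim n^{-1}e^{-ct/r},\qquad n<1/\lambda_{J_1}\le e^{Ct/r}.
$$
Take $L=e^{ct/r}$, which eventually exceeds $2t$. By Lemma 3, the terms with $y\le L$ contribute $O(L\|H^\top\Delta\|^2)=O(1/n)$.

For the other terms, use $H^\top\pi\gtrsim H^\top|\Delta|$ and $\widetilde S\le S$. Their sum is at most a constant times $\sum_{s>L}|\Delta(s)|$. By (A.13), this is $O(L^{-C/c})=O(1/n)$.

For a sufficiently small constant $\gamma$ we therefore have $\chi^2\le1/n$. Step 1 and the two-point bound give $\liminf R_t>0$. ∎
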